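# A SHORT PROOF OF HOLLAND'S TURNPIKE THEOREM

Claude

*Autonomous unpublished manuscript*

In informal terms, Holland's theorem (*A new kind of turnpike theorem*, Bull. Amer. Math. Soc. **75** (1969), 1311–1317) concerns a population of search procedures, or *plans*, each multiplying in proportion to its performance. The search is described by two sets:

$\mathcal A$, a finite or countable set of objects, whose probability distributions form a space $\mathcal P$ with the topology of coordinatewise convergence;

$M$, a family of ranking functions $\mu_E:\mathcal P\to(0,\infty)$, one for each environment $E\in\mathcal E$.

A distribution may be pictured as a mix of goods or genotypes, and its rank as a payoff or fitness. The question is whether the population, over all time, falls short of the best available rank by only a finite amount.

To be precise, a plan $\tau$ placed in $E$ selects a distribution $\mathcal P_t(\tau,E)$ at each time $t=1,2,\dots$ and receives the rank $\mu_{E,t}(\tau)=\mu_E(\mathcal P_t(\tau,E))$. Given a set $\mathfrak I$ of plans, put

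$$\mu^*_{E,t}=\sup_{\tau\in\mathfrak I}\mu_{E,t}(\tau),\qquad N_E(\tau)=\sum_{t=1}^\infty\,[\mu^*_{E,t}-\mu_{E,t}(\tau)].$$

A plan is *good* in $E$ when its total loss $N_E$ is finite, and *$(\mathcal E,\mathfrak I)$-good* when this holds in every environment.

This note derives Holland's theorem from a single identity. The theorem says that the reproductive plan $\rho$ defined below, judged by its expected rank, is $(\mathcal E,\mathfrak I)$-good. It assumes that the $\mu_E$ are bounded and continuous and that three conditions hold in each environment: the best rank never drops below its value at some fixed time once that time has passed, the good plans have positive initial probability, and the selections depend measurably on the plan. The idea is to give each plan a weight which starts at 1 and can only decrease. A plan's weighted relative loss at any step is at most the weight it gives up, so no plan, however bad, contributes more than 1 in all. The same identity shows that a good plan never gives up all its weight.

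The weights are Holland's. For finite $\mathfrak I$ he also singles out the series of weighted losses, referring to Knopp for its convergence. His general proof goes through an exponential estimate, a rearrangement of the losses, a continuous interpolation, a comparison with an integral, and the convergence test for infinite products. No later proof of the theorem is known to the writer. The nearest modern argument follows the logarithm of the total weight, as in the analysis of multiplicative weights (Cesa-Bianchi, Mansour and Stoltz, Machine Learning **66** (2007), Lemma 2) and of Bayesian mixtures (Hutter, arXiv:0709.1516, equation (3)). For the link between that method and selection, see Meir and Parkes, arXiv:1502.05056. Adapted to $\rho$, it uses a logarithmic inequality, the product test, and a further step to allow for the current rank appearing in the weights. The proof below replaces all three by one telescoping identity, applied to each plan before integrating. The identity is classical, and its first use below is the Weierstrass product inequality. The picture of total loss as a count of selective deaths goes back to Haldane (*The cost of natural selection*, J. Genetics **55** (1957)).

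(The words "expected rank" matter. Holland's proof evaluates $\rho$ by averaging the ranks of the plans in the population, and formula (1) below is his. If one instead ranks the averaged distribution, the assertion is false. Let $\mathcal A$ have two elements, let $p$ be the probability of the first, and take $\mu_E(p)=1+|2p-1|$. Give equal initial probability to two plans, one always selecting $p=0$ and the other $p=1$. All the hypotheses hold and both plans always have rank 2, but their average $p=\tfrac12$ always has rank 1.)

To define the *reproductive plan*, fix a probability measure $P_0$ on $\mathfrak I$. The population at time $t$ is the measure

$$dQ_{E,t}=\frac{\mu_{E,1}\cdots\mu_{E,t}\;dP_0}{\int_{\mathfrak I}\mu_{E,1}\cdots\mu_{E,t}\;dP_0}.$$

The mixture produced by $\rho$ and its expected rank are

$$\mathcal P_t(\rho,E)=\int_{\mathfrak I}\mathcal P_t(\tau,E)\,dQ_{E,t},\qquad \mu_{E,t}(\rho)=\int_{\mathfrak I}\mu_{E,t}(\tau)\,dQ_{E,t},\tag{1}$$

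and $N_E(\rho)$ is computed from these expected ranks. The following lemma checks that the integrals make sense.

**LEMMA.** *Let $\mu_E$ be bounded and continuous, and let each coordinate of $\tau\mapsto\mathcal P_t(\tau,E)$ be $P_0$-measurable for every $t$. Then the $\mu_{E,t}$ are measurable, $Q_{E,t}$ is a probability measure, both integrals in (1) exist, and $\mathcal P_t(\rho,E)\in\mathcal P$.*

PROOF. As $\mathcal A$ is countable, the coordinates generate the Borel sets of $\mathcal P$. So each $\mu_{E,t}$ is measurable, as well as positive and bounded. The denominator of $Q_{E,t}$ is therefore positive and finite, and the integrands in (1) are bounded and measurable. The coordinates of $\mathcal P_t(\rho,E)$ are nonnegative, and they sum to 1 by monotone convergence. ▲

**THEOREM.** *Let the ranking functions $\mu_E:\mathcal P\to(0,\infty)$ be bounded and continuous, and suppose that for each $E\in\mathcal E$:*

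(i) *there is a $t_0$ with $\mu^*_{E,t}\ge\mu^*_{E,t_0}>0$ for all $t>t_0$;*

(ii) *some measurable set $\mathfrak I_E$ of plans good in $E$ has $P_0(\mathfrak I_E)>0$;*

(iii) *each coordinate of $\tau\mapsto\mathcal P_t(\tau,E)$ is $P_0$-measurable for every $t$.*

*Then $\rho$, with the expected ranks (1), is $(\mathcal E,\mathfrak I)$-good. In fact*

$$N_E(\rho)\le\mu_E^*\,\frac{1-c_E}{c_E},\qquad\text{where}\quad \mu_E^*=\sup_t\mu^*_{E,t},\quad c_E=\int_{\mathfrak I}\prod_{t=1}^\infty\frac{\mu_{E,t}}{\mu^*_{E,t}}\,dP_0>0 .$$

PROOF. Fix $E$ and drop it from the notation. Define functions on $\mathfrak I$ by

$$\epsilon_t=1-\frac{\mu_t}{\mu_t^*},\qquad w_0=1,\qquad w_t=\prod_{s=1}^t(1-\epsilon_s).$$

Since $0\le\epsilon_t<1$, the weights $w_t$ are positive and decrease to a measurable limit $w_\infty$, whose integral is $c$. They satisfy

$$w_{t-1}-w_t=\epsilon_t\,w_{t-1}.\tag{2}$$

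At a good plan $\sum\mu_t^*\epsilon_t$ converges, and hence by (i) so does $\sum\epsilon_t$. Choose $n$, depending on the plan, with $\sum_{t>n}\epsilon_t<1$. Summing (2) over $t>n$ gives

$$w_n-w_\infty\le w_n\sum_{t>n}\epsilon_t<w_n .$$

Thus $w_\infty>0$ at every good plan, and $c>0$ by (ii).

Now $w_t$ is a constant multiple of $\mu_1\cdots\mu_t$, so $Q_t$ has density $w_t/\int w_t\,dP_0$. Using $\int w_t\,dP_0\ge c$, $w_t\le w_{t-1}$ and (2), we obtain

$$0\le\mu_t^*-\mu_t(\rho)=\mu_t^*\,\frac{\int\epsilon_t w_t\,dP_0}{\int w_t\,dP_0}\le\frac{\mu^*}{c}\int(w_{t-1}-w_t)\,dP_0 .$$

Summed over $t\le T$, the right side telescopes to $(\mu^*/c)(1-\int w_T\,dP_0)$, which is at most $\mu^*(1-c)/c$ for every $T$. ▲

The proof uses continuity only to make the ranks measurable, and (i) only to keep $\mu_t^*$ away from zero. It also covers the plan which reproduces according to past ranks alone: replace $w_t$ by $w_{t-1}$ in the quotient of the last display. The bound improves on Holland's $2\mu^*/c$, and the longer logarithmic argument sharpens it further. (With $Z_t=\int w_t\,dP_0$, the Cauchy–Schwarz inequality gives $\mu_t(\rho)/\mu_t^*\ge Z_t/Z_{t-1}$, and then $1-x\le-\ln x$ gives $N(\rho)\le\mu^*\ln(1/c)$.) That refinement is not needed to show that $\rho$ is good.
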